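# Partition-Based Cross-Validation in One Pass: Tight Bounds on Space and the Number of Fits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The products $\mathbf X^T\mathbf X$ and $\mathbf X^T\mathbf Y$ summarize a data set for model fitting: they take one pass to compute, and their size does not depend on the number of samples. We determine, up to logarithmic factors, the size of the smallest one-pass summary that suffices for cross-validation. With $K$ features, our algorithm keeps the matrix products and $O(K/\varepsilon^2)$ folds, however many samples and folds there are. From these it estimates the root mean squared error of cross-validation to within $\varepsilon$ times the largest root mean squared training error. The guarantee holds for every data set and every linear model fitted from the products, including partial least squares (PLS) with training partition centering and scaling. The model need not be stable and may be chosen after the pass. We prove that the number of fits is optimal for black-box models, and that the space is optimal already for two-component PLS. For leave-one-out cross-validation, that space is $\tilde\Theta(K^2/\varepsilon^2)$. For least squares with convex penalties it falls to $\tilde\Theta(K^2/\varepsilon^{2/3})$. If the folds arrive interleaved, one pass saves essentially nothing, but two passes restore the general bound.

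## 1 | Introduction

Let $\mathbf X$ and $\mathbf Y$ hold $N$ samples with $K$ features and $M$ responses. Ordinary least squares (OLS), ridge regression (RR), principal component regression (PCR), PLS, and the lasso can all be fitted from column sums and matrix products. After one pass over a tall data set, the samples can be discarded, and any such model can be fitted at a cost independent of $N$.

Model selection calls for cross-validation. Engstrøm and Jensen [1] obtain the centered and scaled products of all $P$ training partitions, without leakage, in the asymptotic time needed to compute the products once. Two costs remain. All $N$ samples must be kept, because each validation partition has to be subtracted from the totals. In addition, every candidate model must be fitted $P$ times. We ask whether both costs can be made independent of $N$ and $P$, that is, whether cross-validation has a counterpart of $\mathbf X^T\mathbf X$.

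The obstacle is that every fold has its own model. Deleting one unremarkable sample can change a PLS model completely, so expansions around the full fit give no general guarantee. Uniform sampling of folds also fails, since one fold may carry nearly all of the error.

We avoid comparing the models at all. If a fold has leverage $\tau<1$ in the augmented matrix $[\mathbf 1\ \mathbf X\ \mathbf Y]$, then the validation error of *any* affine predictor is at most $\tau/(1-\tau)$ times its training error. The leverages sum to at most $K+M+1$ and only decrease as data arrive. Folds can therefore be sampled by leverage in one pass (Algorithm 1). Each sampled fold is then validated against its exact training partition, using the subtraction of [1] (Algorithm 2).

For $M=O(K)$, the pass takes $O(NK^2)$ expected operations, and each model needs $O(K/\varepsilon^2)$ fits (Propositions 1 and 2). For leave-one-out cross-validation, the summary has $O(K^2/\varepsilon^2)$ entries. Convex penalties allow $\varepsilon^{-2/3}$ in place of $\varepsilon^{-2}$ (Proposition 4). We match these results with unconditional lower bounds (Propositions 5–8), the main one of which shows that two-component PLS can be made to count the samples on a chosen hyperplane. Theorem 1 collects the bounds.

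Section 2 covers earlier work. Section 3 treats arbitrary models, and Section 4 treats convex penalties. Section 5 proves the lower bounds, and Section 6 considers interleaved folds. Section 7 combines the results, and Section 8 concludes.

## 2 | Related Work

The exact shortcuts we know of keep information about every fold. Lindgren et al. [2] store one matrix product per fold, which takes $\Theta(PK^2)$ entries. Engstrøm and Jensen [1] store the $\Theta(NK)$ data entries and support training partition centering and scaling. Liland et al. [3] treat $\mathbf X\mathbf X^T$ with centering. Maalouf et al. [4] compress each fold separately to an exact coreset. The PRESS formula for OLS [5] avoids refitting but revisits every sample once the fit is known.

Approximate leave-one-out methods replace refits by a correction to the full fit [6, 7], and an approximate formula has also been proposed for PLS [8]. These methods use all samples and rely on the fit changing little. Closest to our estimator is the work of Magnusson et al. [9], who subsample folds for Bayesian leave-one-out cross-validation and use the difference estimator from survey sampling. We use that estimator too, with Horvitz–Thompson weights [10]. Their convergence results assume regular parametric models, whereas our bounds hold in the worst case.

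Sampling by leverage is standard for least squares [11]. Kelner and Levin [12] prune a sample as leverages decrease, and Cohen et al. [13] analyze online sampling. We borrow this mechanism. Those papers approximate the loss of one coefficient vector shared by all rows. Here each term of the sum has different coefficients, and the training products remain exact.

Lemma 2 follows the stability argument of Bousquet and Elisseeff [14]. The decoding step in our lower bounds is the Fourier reconstruction of Dwork and Yekhanin [15]. Li et al. [16] use Fourier analysis on the cube in a related way to prove $\varepsilon^{-2}$ lower bounds for subspace sketches. We know of no earlier worst-case summary for cross-validation whose size is independent of both $N$ and $P$, and of no earlier space lower bound for the problem.

## 3 | Cross-Validation in One Pass

Let $V_1,\dots,V_P$ be nonempty validation partitions of the rows, and let $T_p$ be the complement of $V_p$. Put $\mathbf Z=[\mathbf 1\ \mathbf X\ \mathbf Y]$, with rows $\mathbf z_n$ and $D=K+M+1$ columns. Let
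$$\mathbf C=\mathbf Z^T\mathbf Z,\qquad \mathbf C_p=\mathbf Z_{V_p}^T\mathbf Z_{V_p}.$$
For positive semidefinite $\mathbf A$, write $\|\mathbf W\|_{\mathbf A}^2=\operatorname{tr}(\mathbf W^T\mathbf A\mathbf W)$. As in [1], operation counts refer to exact arithmetic.

**Definition 1.** A *learner* is any map $F$ from positive semidefinite $D\times D$ matrices to $D\times M$ matrices. With $\mathbf W_p=F(\mathbf C-\mathbf C_p)$, define
$$\ell_p=\|\mathbf W_p\|_{\mathbf C_p}^2,\qquad E=\sum_{p=1}^P\ell_p,\qquad S=\max_p\|\mathbf W_p\|_{\mathbf C-\mathbf C_p}^2 .$$
An estimate $\hat E\ge0$ is *$\varepsilon$-accurate* if $|\sqrt{\hat E}-\sqrt E|\le\varepsilon\sqrt S$.

The predictor $\mathbf x\mapsto\mathbf a+\mathbf x\mathbf B$ corresponds to the matrix $\mathbf W$ that stacks $-\mathbf a$, $-\mathbf B$, and $\mathbf I_M$, so that $\mathbf Z\mathbf W$ holds its residuals. Then $E$ is the cross-validated sum of squared errors, and $S$ is the largest training sum of squared errors. For OLS, RR, PCR, and PLS we have $S\le\|\mathbf Y\|_F^2$.

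The matrix $\mathbf C-\mathbf C_p$ contains $|T_p|$ and the column sums and products of the training partition. By [1, Sections 4–6], every combination of centering and scaling is obtained from it in $O(D^2)$ operations. A learner may therefore include this preprocessing, as well as feature selection and linear filters such as detrending or Savitzky–Golay smoothing.

**Definition 2.** The *leverage* of row $n$ is $h_n=\mathbf z_n\mathbf C^+\mathbf z_n^T$. The leverage of fold $p$ is $\tau_p=\sum_{n\in V_p}h_n=\operatorname{tr}(\mathbf C^+\mathbf C_p)$. For a parameter $m\ge2$, let $\pi_p=\min(1,m\tau_p)$. Fold $p$ is *light* if $\pi_p<1$.

The column of ones ensures that $\pi_p>0$. The *record* of fold $p$ consists of its rows if $|V_p|\le D$, and of $\mathbf C_p$ otherwise. It has at most $sD$ entries, where $s=\min(\max_p|V_p|,D)$. Until Section 6, folds are *contiguous*: the rows of each fold arrive consecutively. This is automatic for leave-one-out cross-validation.

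---

**Algorithm 1** One-Pass Summary

**Input:** the rows of $\mathbf Z$, fold by fold, and the parameters $m$ and $s$

1. Set $\mathbf C'\leftarrow\mathbf 0$ and $\mathcal L\leftarrow\emptyset$.
2. For each fold $p=1,\dots,P$, perform steps 3–5.
3. Read the fold, add $\mathbf C_p$ to $\mathbf C'$, and form its record.
4. Draw $U_p$ uniformly from $[0,1]$, and add $p$ to $\mathcal L$ together with $U_p$ and its record.
5. If $p=P$, or at least $msD$ rows have been read since the last pruning, *prune*: delete every $q\in\mathcal L$ with $U_q>m\operatorname{tr}(\mathbf C'^+\mathbf C_q)$.
6. Return $\mathbf C=\mathbf C'$, $\mathcal L$, and $\pi_p$ for each $p\in\mathcal L$.

---

**Algorithm 2** Cross-Validation From the Summary

**Input:** the summary, a learner $F$, and a reference $\mathbf W_0\in\{\mathbf 0,F(\mathbf C)\}$

1. Set $E_0\leftarrow\|\mathbf W_0\|_{\mathbf C}^2$.
2. For each $p\in\mathcal L$, compute $\mathbf W_p=F(\mathbf C-\mathbf C_p)$, $\ell_p$, and $\ell_p^0=\|\mathbf W_0\|_{\mathbf C_p}^2$.
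3. Return $\hat E=E_0+\sum_{p\in\mathcal L}(\ell_p-\ell_p^0)/\pi_p$.

---

### 3.1 | Correctness

**Lemma 1.** *(a) $\sum_p\tau_p\le D$. (b) $\mathbf C_p\preceq\tau_p\mathbf C$. (c) Algorithm 1 returns each fold $p$ independently with probability $\pi_p$.*

*Proof.* For (a), the sum is $\operatorname{tr}(\mathbf C^+\mathbf C)=\operatorname{rank}\mathbf C$. For $\mathbf z^T$ in the range of a positive semidefinite $\mathbf A$,
$$\mathbf z\mathbf A^+\mathbf z^T=\max\{(\mathbf z\mathbf w)^2:\mathbf w^T\mathbf A\mathbf w\le1\}.$$
Hence $(\mathbf z_n\mathbf w)^2\le h_n\mathbf w^T\mathbf C\mathbf w$, and summing over $V_p$ gives (b).

The same formula shows that $\operatorname{tr}(\mathbf C'^+\mathbf C_q)$ cannot increase once fold $q$ has been read. After any pruning, $\mathcal L$ therefore consists of exactly those folds read so far with $U_q\le m\operatorname{tr}(\mathbf C'^+\mathbf C_q)$. The last pruning gives (c). □

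Since $\sum_p\ell_p^0=E_0$, Lemma 1(c) gives
$$\mathbb E\hat E=E,\qquad \operatorname{Var}\hat E\le\sum_{p\text{ light}}\frac{(\ell_p-\ell_p^0)^2}{m\tau_p}.\tag{1}$$

**Proposition 1.** *Let $\varepsilon,\delta\in(0,1)$, $m\ge1+4\varepsilon^{-2}\ln(2/\delta)$, and $\mathbf W_0=\mathbf 0$. For every data set, partitioning, and learner, $\hat E$ is $\varepsilon$-accurate with probability at least $1-\delta$.*

*Proof.* By Lemma 1(b),
$$\ell_p\le\tau_p\|\mathbf W_p\|_{\mathbf C}^2\le\tau_p(\ell_p+S).\tag{2}$$
A light fold has $m\tau_p<1$, so
$$\frac{\ell_p}{\pi_p}\le\frac{S}{m(1-\tau_p)}\le\frac S{m-1}.$$
The other folds contribute their exact errors. The random terms of $\hat E$ are thus independent, lie in $[0,S/(m-1)]$, and have total variance at most $SE/(m-1)$. Put $x=S\ln(2/\delta)/(m-1)$. By Bernstein's inequality, with probability at least $1-\delta$,
$$|\hat E-E|\le\sqrt{2xE}+\tfrac23x.$$
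On this event, $\hat E\le(\sqrt E+\sqrt x)^2$. Also, $\sqrt E-\sqrt{\hat E}\le2\sqrt x$: this is immediate if $E\le4x$, and otherwise it follows by dividing the last display by $\sqrt E$. Finally, $2\sqrt x\le\varepsilon\sqrt S$. □

By a union bound, one summary serves $H$ candidate learners simultaneously if $\delta$ is replaced by $\delta/H$. The candidates may depend on the data, provided that they do not depend on the draws $U_p$.

### 3.2 | Computational Complexity

**Proposition 2.** *Let $N\ge D$. Algorithm 1 requires $O(ND^2)$ expected operations and returns $O(msD^2)$ expected entries. With probability at least $1-\delta$, it never stores more than $O(sD(mD+\log(P/\delta)))$ entries. In expectation, Algorithm 2 requires at most $mD+1$ fits and $O(msD^3)$ other operations.*

*Proof.* Apply Lemma 1 to the rows read so far. The number of records that survive a pruning is a sum of independent indicators with mean at most $mD$. By Chernoff's bound, it exceeds any $x\ge6mD$ with probability at most $2^{-x}$. There are at most $P$ prunings, and the records added between two of them occupy $O(msD^2)$ entries. This proves the space bounds.

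Step 3 costs $O(D^2)$ operations per row. A pruning costs $O(D^3)$ operations to factor $\mathbf C'$ and $O(D)$ per stored entry, which is $O(msD^3)$ in expectation. At most $N/(msD)$ prunings precede the last, and the last costs $O(ND^2)$.

Algorithm 2 performs one fit and $O(sD^2)$ other operations per record. The reference needs at most one more fit and $O(D^3)$ operations. □

Summaries of disjoint sets of folds can be merged by adding their matrices, uniting their lists, and pruning once. The proof of Lemma 1(c) applies unchanged.

## 4 | Cross-Validation With Convex Penalties

With the full fit as reference, the same summary benefits from whatever stability the learner has.

**Proposition 3.** *Let $\mathbf W_0=F(\mathbf C)$ and $\Delta=\max_{p\text{ light}}\|\mathbf W_p-\mathbf W_0\|_{\mathbf C}$. Then $\operatorname{Var}\hat E\le2\Delta^2(E+E_0)/m$.*

*Proof.* For a light fold, Lemma 1(b) gives $|\sqrt{\ell_p}-\sqrt{\ell_p^0}|\le\sqrt{\tau_p}\,\Delta$. Hence $(\ell_p-\ell_p^0)^2\le2\tau_p\Delta^2(\ell_p+\ell_p^0)$. Insert this in (1). □

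**Definition 3.** A learner is *convex* if $F(\mathbf A)$ minimizes $\|\mathbf W\|_{\mathbf A}^2+\Phi(\mathbf W)$ for a fixed proper convex function $\Phi$, which may take the value $+\infty$.

This covers OLS, RR, the lasso, the elastic net, and convex constraints. An unpenalized intercept provides training partition centering. Training partition scaling makes the penalty depend on the fold, so that case falls under Propositions 1 and 3.

**Lemma 2.** *For a convex learner and $\mathbf W_0=F(\mathbf C)$, we have $\ell_p\ge\ell_p^0$. If $\tau_p<1$, then also $\ell_p\le\ell_p^0/(1-\tau_p)^2$.*

*Proof.* The objective at any $\mathbf W$ exceeds its minimum by at least $\|\mathbf W-F(\mathbf A)\|_{\mathbf A}^2$. Apply this with $(\mathbf A,\mathbf W)=(\mathbf C,\mathbf W_p)$ and with $(\mathbf C-\mathbf C_p,\mathbf W_0)$, and add:
$$\ell_p-\ell_p^0\ge\|\mathbf W_p-\mathbf W_0\|_{\mathbf C}^2+\|\mathbf W_p-\mathbf W_0\|_{\mathbf C-\mathbf C_p}^2\ge0 .$$
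Put $a=\|\mathbf W_p-\mathbf W_0\|_{\mathbf C_p}$. By Lemma 1(b), the middle expression is at least $(2/\tau_p-1)a^2$. The triangle inequality gives $\ell_p\le(\sqrt{\ell_p^0}+a)^2$. Together these yield $a\le\tau_p\sqrt{\ell_p^0}/(1-\tau_p)$, and the claim follows. □

**Proposition 4.** *For a convex learner and $\mathbf W_0=F(\mathbf C)$,*
$$\operatorname{Var}\hat E\le\min\Big\{\frac{36E^2}{m^3},\ \frac{6(E-E_0)\max_p\ell_p^0}{m}\Big\}.$$
*In particular, $m=5\varepsilon^{-2/3}$ gives $|\hat E-E|\le\varepsilon E$ with probability at least $2/3$.*

*Proof.* A light fold has $\tau_p<1/m\le1/2$, so Lemma 2 gives $0\le\ell_p-\ell_p^0\le6\tau_p\ell_p^0$. By (1),
$$\operatorname{Var}\hat E\le\frac6m\sum_{p\text{ light}}\ell_p^0(\ell_p-\ell_p^0).$$
This proves the second bound. For the first, light folds satisfy $\ell_p^0\le\tau_pE_0\le E_0/m$, their differences $\ell_p-\ell_p^0$ sum to at most $6E_0/m$, and $E_0\le E$. Chebyshev's inequality gives the last statement. □

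The second bound involves only the optimism $E-E_0$ and the error of a single fold. It has no explicit dependence on $N$.

## 5 | Lower Bounds

In this section $M=1$, the response is $\mathbf y$, and every fold has $v=N/P$ rows. We write $J=\min(P,K/\varepsilon^2)$. Algorithms must succeed with probability at least $2/3$ on every input.

### 5.1 | Number of Fits

**Proposition 5.** *Let $K\ge2$ and $\varepsilon\le1/3$. An $\varepsilon$-accurate algorithm that sees all the data, but accesses the learner only by evaluating it, requires $\Omega(J)$ expected evaluations in the worst case.*

*Proof.* Put $t=\lfloor1/(9\varepsilon^2)\rfloor$ and $J'=\min(P,(K-1)t)$. For $p\le J'$, fold $p$ has one row in which feature $\lceil p/t\rceil$ equals $1$ and feature $K$ equals $p$. All other entries of $\mathbf X$ and $\mathbf y$ are zero. Each of these folds has a training matrix that no other fold shares.

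Let $F_0$ always predict zero, so that $E=S=0$. Let $F_p$ agree with $F_0$ except at $\mathbf C-\mathbf C_p$, where it predicts feature $\lceil p/t\rceil$. Then $E=1$ and $S\le t$. An $\varepsilon$-accurate estimate distinguishes $F_p$ from $F_0$. When run on $F_0$, the algorithm must therefore evaluate each of the $J'$ matrices with probability at least $1/3$. □

### 5.2 | Space for PLS

A one-pass algorithm *uses $b$ bits* if it carries at most $b$ bits from one row to the next. It may use unlimited computation and a free random tape. Data entries are integers of magnitude at most $(NK)^{c_0}$, where $c_0$ is a sufficiently large absolute constant.

We encode a random string in the first part of the data and recover it by trying different continuations. For $x\in\{0,1\}^t$ with $t=2^d$, indexed by $i\in\{0,1\}^d$, the *Fourier sums* of $x$ are $\sum_i(-1)^{x_i+\langle c,i\rangle}$ for $c\in\{0,1\}^d$.

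**Lemma 3.** *Let $\xi$ be a uniformly random string of $n$ bits, divided into words of $t=2^d$ bits. Suppose that from a $b$-bit message and shared randomness one can, with probability at least $1/2$, estimate all Fourier sums of all words to within $\sqrt t/4$. Then $b\ge n/2-1$.*

*Proof.* By Parseval's identity, inverting the transform recovers the vector $((-1)^{x_i})_i$ of each word with squared error at most $t/16$. Rounding then gets at most $n/16$ bits of $\xi$ wrong. Fix the randomness so that this happens for at least half of all strings. A Hamming ball of radius $n/16$ has at most $2^{n/2}$ elements, so $2^b2^{n/2}\ge2^{n-1}$. □

We consider the three regimes of [1, Algorithms 3, 5, and 7]: no preprocessing, centering, and centering with scaling. Let $\boldsymbol\Gamma$ and $\mathbf b$ be the training products $\mathbf X_T^T\mathbf X_T$ and $\mathbf X_T^T\mathbf y_T$, centered if required. Two-component PLS minimizes the training error over coefficient vectors in
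$$\operatorname{span}\{\mathbf Q\mathbf b,\ \mathbf Q\boldsymbol\Gamma\mathbf Q\mathbf b\}.\tag{3}$$
Here $\mathbf Q=\mathbf I$ without scaling, and $\mathbf Q$ is the diagonal matrix of inverse training variances with scaling. This is the Krylov characterization of Helland [17], written in unscaled coordinates. Zero columns, the scaling of $\mathbf y$, and a scalar factor in $\mathbf Q$ do not affect the predictions.

We first remove the effect of centering. A *group* is a list of at most $\max(1,\lfloor v/2\rfloor)$ samples $(\mathbf x,y)$, and it generates two folds. If $v=1$, these are its sample and the negative of that sample. If $v\ge2$, they are two identical folds, each containing the samples, their negatives, and zero rows. Any remaining folds consist of zero rows. Let $\mu=\min(v,2)$. Let $\gamma=N/(N-1)$ if $v=1$ and centering is used, and $\gamma=1$ otherwise. Put $\theta=\gamma/2$, so that $\theta\in[1/2,3/4]$ for $N\ge3$.

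**Lemma 4.** *For a group $G$, let $\boldsymbol\beta_G$ be the uncentered PLS fit to the samples of all groups, with weight $1-\theta$ on $G$ and weight $1$ elsewhere. If scaling is used, it is by weighted column sums of squares. Then both folds of $G$ have coefficient vector $\boldsymbol\beta_G$, and*
$$E=2\mu\gamma^2\sum_G\sum_{(\mathbf x,y)\in G}(y-\mathbf x\cdot\boldsymbol\beta_G)^2 .$$

*Proof.* Over the whole data set, the columns of $\mathbf X$ and $\mathbf y$ sum to zero, and each sample of a group enters the products $2\mu$ times. Deleting a fold removes $\mu$ of these copies. Centering has no further effect if $v\ge2$, since every fold sums to zero.

If $v=1$, deleting the sample $\mathbf z$ leaves the mean $-\mathbf z/(N-1)$. The centered product is then the total minus $\gamma\mathbf z^T\mathbf z$, and the centered validation sample is $\gamma\mathbf z$. In every case, the training product is $2\mu$ times the weighted product in the statement. Zero rows have zero error. □

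**The construction.** Take integers $k,k_1,s_1\ge1$ and $t=2^d$, with $k_1,s_1,d\le k$ and $s_1\le\max(1,\lfloor v/2\rfloor)$. A *core vector* has coordinates with unit vectors $\mathbf a,\mathbf f_1,\dots,\mathbf f_{k_1},\mathbf g_1,\dots,\mathbf g_{s_1}$, followed by $d+k+1$ *payload* coordinates. We write $[\,\cdot\,]$ for a vector supported on the payload. Each core vector $\mathbf x$ is entered into the features twice, as $(\mathbf x,\mathbf x)$. This uses at most $8k+4$ features, and the others are zero.

The string $\xi$ consists of vectors $\xi_{jir}\in\{0,1\}^k$ for $j\le k_1$, $i\in\{0,1\}^d$, and $r\le s_1$. The *prefix* has one group for each $(j,i,\sigma)$ with $\sigma=\pm1$. Its samples have response zero and core vectors
$$\mathbf f_j+\mathbf g_r+\sigma[\,i,\ \xi_{jir},\ 1\,],\qquad r=1,\dots,s_1 .$$

A *query* is a tuple $(j,r,l,c,q)$ with $l\le k$, $c\in\{0,1\}^d$, and $q\in\{0,\dots,d+1\}$. With $\mathbf e_l$ the $l$th unit vector of $\mathbb R^k$, it defines
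$$\mathbf u=[\,c,\ \mathbf e_l,\ -q\,],\qquad \nu_{j'i}=\langle c,i\rangle+(\xi_{j'ir})_l-q,\qquad n_q=|\{i:\nu_{ji}=0\}|.$$
Let $\rho=\lceil\sqrt{2ts_1}\,\rceil$, let $\Lambda$ be a large integer, and let $\eta=1/\Lambda$. The query appends four groups of one sample each:

1. core vector $\rho(\mathbf a+\eta\mathbf g_r)$, with response $\rho$;
2. core vector $\rho(\mathbf a+\mathbf f_j)$, with response $0$;
3. core vector $\Lambda^2\mathbf u$, with response $0$;
4. features $\Lambda^4(\mathbf 1,-\mathbf 1)$ on the two copies of the core, with response $0$.

The third sample suppresses the second PLS component unless $\nu$ vanishes for the deleted fold. The fourth makes all column variances nearly equal. The groups generate $4k_1t+8$ folds.

Below, $O^*(x)$ denotes a quantity of norm at most $(NK)^{O(1)}x$, with an exponent independent of $\Lambda$. We take $\Lambda$ to be a sufficiently large fixed even power of $NK$. Multiplying all data by $\Lambda$ then gives integers of the permitted size and does not affect accuracy.

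**Lemma 5.** *In each of the three regimes,*
$$\frac E{2\mu\gamma^2}=L_0+2s_1\kappa^2n_q+O^*(\eta),$$
*where $L_0\in[0,5\rho^2]$ and $\kappa\in[1/3,1]$ do not depend on $\xi$. For the group $(j,i,\sigma)$, the fitted model's prediction at the core vector $\mathbf f_j$ is $-\kappa+O^*(\eta)$ if $\nu_{ji}=0$, and $O^*(\eta)$ otherwise.*

*Proof.* Fix a group $G$ and use the weights of Lemma 4. Let $w_1,\dots,w_4\in[1/4,1]$ be the weights of the query samples.

*Reduction to the core.* The two copies of a column have equal sums of squares, and the fourth sample is orthogonal to every vector $(\mathbf x,\mathbf x)$. Hence (3) contains only vectors $(\boldsymbol\beta/2,\boldsymbol\beta/2)$, and the fourth sample has zero residual. We may compute with $\boldsymbol\beta$ and core vectors, where the fourth sample affects only $\mathbf Q$. Each used column has sum of squares $w_4\Lambda^8+O^*(\Lambda^4)$. Up to a scalar, $\mathbf Q=\mathbf I+O^*(\Lambda^{-4})$ in all regimes.

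*A basis of (3).* Write $\boldsymbol\Gamma=\boldsymbol\Gamma_0+w_3\Lambda^4\mathbf u\mathbf u^T$, where $\boldsymbol\Gamma_0=O^*(1)$. The vector $\mathbf b$ is a positive multiple of $\mathbf b_0=\mathbf a+\eta\mathbf g_r$. Put $\mathbf b_1=\mathbf Q\mathbf b_0$. Since $\mathbf Q$ is diagonal, $\mathbf u\cdot\mathbf b_1=0$, and so
$$\mathbf Q\boldsymbol\Gamma\mathbf b_1=\boldsymbol\Gamma_0\mathbf b_0+O^*(\Lambda^{-4}).$$
Moreover,
$$\boldsymbol\Gamma_0\mathbf b_0=w_1\rho^2(1+\eta^2)\mathbf b_0+w_2\rho^2(\mathbf a+\mathbf f_j)+\eta\sum w_{\mathbf x}\mathbf x,$$
where the sum runs over the prefix samples $\mathbf x$ that contain $\mathbf g_r$, with their weights $w_{\mathbf x}$. Their payloads cancel in pairs, except where $G$ has reduced weight. Thus $\mathbf u\cdot\boldsymbol\Gamma_0\mathbf b_0$ equals $-\eta\theta\sigma\nu_{j'i}$ if $G=(j',i,\sigma)$, and it equals zero if $G$ is a query group. Define
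$$\mathbf b_2=\frac{\mathbf Q\boldsymbol\Gamma\mathbf b_1-(w_1+w_2)\rho^2\mathbf b_1}{w_2\rho^2},\qquad\zeta=\Lambda^2\,\mathbf u\cdot\mathbf b_2 .$$
Then $\mathbf b_1=\mathbf a+O^*(\eta)$ and $\mathbf b_2=\mathbf f_j+O^*(\eta)$ form a basis of (3). If $G=(j',i,\sigma)$ and the integer $\nu_{j'i}$ is nonzero, then $|\zeta|\ge\Lambda/(4\rho^2)$. In every other case, $\zeta=O^*(\Lambda^{-2})$.

*The fit.* Let $n'\le2ts_1\le\rho^2$ be the total weight of the prefix samples that contain $\mathbf f_j$. The training error of $\boldsymbol\beta=\alpha_1\mathbf b_1+\alpha_2\mathbf b_2$ is
$$w_1\rho^2(1-\alpha_1)^2+w_2\rho^2(\alpha_1+\alpha_2)^2+(n'+w_3\zeta^2)\alpha_2^2\tag{4}$$
plus a quadratic polynomial with coefficients $O^*(\eta)$. The quadratic part of (4) is at least $(\alpha_1^2+\alpha_2^2)/12$, and its linear coefficients are $O^*(1)$. The true minimizer is therefore within $O^*(\eta)$ of the minimizer of (4), and both are $O^*(1)$.

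If $G=(j',i,\sigma)$, then $w_1=w_2=w_3=1$ and
$$\alpha_2=-\frac{\rho^2}{\rho^2+2n'+2\zeta^2}+O^*(\eta).$$
The prediction for a sample of $G$ is $O^*(\eta)$ if $j'\ne j$. If $j'=j$, it is $\alpha_2+O^*(\eta)$, as is the prediction at $\mathbf f_j$. In that case $n'=(2t-\theta)s_1$, and we set $\kappa=\rho^2/(\rho^2+2n')$. This proves the last claim, and shows that the prefix contributes $2s_1\kappa^2n_q+O^*(\eta)$.

If $G$ is a query group, then $n'=2ts_1$ and $\zeta=O^*(\Lambda^{-2})$. Up to $O^*(\eta)$, its error does not depend on $\xi$. Comparing (4) with its value at the origin bounds these errors by $\rho^2$ for the first group and $4\rho^2$ for the second. The third has error $\zeta^2\alpha_2^2=O^*(\eta)$, and the fourth has none. Lemma 4 completes the proof. □

**Proposition 6.** *Let $P\ge12$, $K\ge20\log_2P$, and $\varepsilon\le1/4000$. In each of the three regimes, a one-pass algorithm that is $\varepsilon$-accurate for two-component PLS on contiguous folds uses*
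$$\Omega\left(\frac{K\min(v,K)\,J}{\log^3(NK)}\right)$$
*bits. This holds even if $S$ is replaced by the larger quantity $\|\mathbf y\|^2$ in Definition 1.*

*Proof.* Take
$$k=\lfloor(K-4)/8\rfloor,\qquad k_1=\min(k,\lfloor(P-8)/4\rfloor),\qquad s_1=\min(k,\max(1,\lfloor v/2\rfloor)).$$
Let $t=2^d$ be maximal subject to $4k_1t+8\le P$ and $\varepsilon(d+2)\sqrt t\le1/2000$. The value $t=1$ qualifies, and $d\le\log_2P\le k$. If $k_1<k$, or if doubling $t$ violates the first condition, then $k_1t=\Omega(P)$. Otherwise, $k_1t=\Omega(K\varepsilon^{-2}/\log^2P)$. Hence $\xi$ has
$$n=ks_1k_1t=\Omega\big(K\min(v,K)J/\log^2P\big)$$
bits.

Suppose the algorithm uses $b$ bits. Run $O(\log(NK))$ independent copies on the prefix, and let their states be the message. For each query, resume all copies from these states and take the median answer. There are $(NK)^{O(1)}$ queries, so all medians are accurate with probability at least $1/2$.

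We have $\|\mathbf y\|^2=2\mu\rho^2$, and Lemma 5 gives $E\le2\mu\gamma^2\cdot7\rho^2$. An accurate answer therefore satisfies
$$\frac{|\hat E-E|}{2\mu\gamma^2}\le(2\sqrt7+1)\varepsilon\rho^2\le56\,\varepsilon ts_1 .$$
By Lemma 5, it determines $n_q$ to within $252\varepsilon t+O^*(\eta)$. Now
$$\sum_{q=0}^{d+1}(-1)^qn_q=\sum_i(-1)^{(\xi_{jir})_l+\langle c,i\rangle}$$
is a Fourier sum of the word indexed by $(j,r,l)$. We obtain it with error at most $(d+2)(252\varepsilon t+O^*(\eta))\le\sqrt t/4$. Lemma 3 gives $b\cdot O(\log(NK))\ge n/2-1$. □

### 5.3 | Space for Convex Penalties

The exponent $2/3$ in Proposition 4 is also optimal.

**Proposition 7.** *Let $P=N$ and $t_0=\min(N/K,\varepsilon^{-2/3})$. Suppose that $K,t_0\ge c_1\log N$ for a sufficiently large constant $c_1$. A summary that gives $|\hat E-E|\le\varepsilon E$ for any one convex learner, named after the pass, requires $\Omega(K^2t_0/\log N)$ bits.*

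*Proof.* Let $k=\lfloor K/2\rfloor$ and $k'=\lfloor k/1000\rfloor$, and let $t=2^d$ be maximal with $t\le t_0/11$. Using shared randomness, draw an independent uniform codeword $\mathbf w(j,i,x)\in\{\pm1\}^k$ for every $j\le k$, $i\in\{0,1\}^d$, and $x\in\{0,1\}^{k'}$.

The string consists of vectors $\xi_{ji}\in\{0,1\}^{k'}$. The data are the $2kt$ samples $(\mathbf e_j,\pm\mathbf w(j,i,\xi_{ji}))$ with response zero, padded with zero rows. Let $\boldsymbol\Gamma$ be the sum of $\mathbf w\mathbf w^T$ over these samples. The message contains $\boldsymbol\Gamma$ and $O(\log N)$ independent summaries.

By Hoeffding's inequality, two codewords have $|\mathbf w\cdot\mathbf w'|>k/10$ with probability at most $2e^{-k/200}$. The matrix Chernoff bound [18], applied to $kt$ independent matrices of norm $k$ and mean $\mathbf I$, shows that $\|\boldsymbol\Gamma/(2kt)-\mathbf I\|>1/10$ with probability at most $2ke^{-t/300}$. With probability at least $0.99$, none of these events occurs. Then all distinct codewords satisfy
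$$h_{\mathbf w}:=\mathbf w^T\boldsymbol\Gamma^{-1}\mathbf w\in\Big[\frac4{9t},\frac5{9t}\Big],\qquad|\mathbf w^T\boldsymbol\Gamma^{-1}\mathbf w'|\le\frac1{8t}.$$

Fix a query $(j,l,c)$. For $\mathbf w=\mathbf w(j',i,x)$, put
$$\chi_{\mathbf w}=(x_l+\langle c,i\rangle)\bmod2,\qquad\lambda_{\mathbf w}=h_{\mathbf w}-\frac{\chi_{\mathbf w}(1-h_{\mathbf w})}{4t}\in\Big[\frac1{8t},h_{\mathbf w}\Big].$$
The penalty fixes the intercept at zero and the first $k$ coefficients at $-\mathbf e_j$. On the codeword coefficients $\boldsymbol\beta$, it equals
$$2\min\Big\{\sum_{\mathbf w}\lambda_{\mathbf w}|\alpha_{\mathbf w}|:\ \boldsymbol\beta=\sum_{\mathbf w}\alpha_{\mathbf w}\boldsymbol\Gamma^{-1}\mathbf w\Big\}.$$

The full sum of squares is $2t+\boldsymbol\beta^T\boldsymbol\Gamma\boldsymbol\beta$. Deleting a sample that does not contain $\mathbf e_j$ leaves the unique minimizer $\boldsymbol\beta=\mathbf 0$, and that sample has zero error. Deleting $(\mathbf e_j,\sigma\mathbf w)$ leaves, up to a constant, the strictly convex function
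$$\boldsymbol\beta^T(\boldsymbol\Gamma-\mathbf w\mathbf w^T)\boldsymbol\beta+2\sigma\,\mathbf w\cdot\boldsymbol\beta .$$
At $\boldsymbol\beta=-\sigma\chi_{\mathbf w}\boldsymbol\Gamma^{-1}\mathbf w/(4th_{\mathbf w})$, its gradient is $2\sigma(\lambda_{\mathbf w}/h_{\mathbf w})\mathbf w$. The inner product of this gradient with $\boldsymbol\Gamma^{-1}\mathbf w'$ equals $2\sigma\lambda_{\mathbf w}$ for $\mathbf w'=\mathbf w$, and has magnitude at most $2\lambda_{\mathbf w'}$ otherwise. These are the optimality conditions of the weighted lasso in the variables $\alpha_{\mathbf w'}$. So this $\boldsymbol\beta$ is the fit, and the validation residual is $1+\chi_{\mathbf w}/(4t)$.

Let $n_1$ count the indices $i$ for which $(\xi_{ji})_l+\langle c,i\rangle$ is odd. We have shown that
$$E=2t+\Big(\frac1t+\frac1{8t^2}\Big)n_1\le4t.$$
Relative error $\varepsilon$ determines the Fourier sum $t-2n_1$ to within $8\varepsilon t^2\le\sqrt t/4$. Take medians as before. For summaries of $b$ bits, Lemma 3 gives $O((b+K^2)\log N)\ge kk't/2-1$. The claim follows for large $c_1$. □

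## 6 | Interleaved Partitions

Suppose now that rows arrive in an arbitrary order, each with its fold label. A fold may then gain leverage after it has been pruned, and no one-pass algorithm can cope with this.

**Proposition 8.** *Let $M=1$, $P\ge12$, and $K\ge20\log_2P$, and let every fold have $v\ge4$ rows. In each of the three regimes, a one-pass algorithm for two-component PLS on interleaved folds uses $\Omega(K\min(v,K)P/\log(NK))$ bits. This holds if it only achieves $|\sqrt{\hat E}-\sqrt E|\le\|\mathbf y\|$, or only estimates $E$ within a constant factor.*

*Proof.* Use the construction of Section 5.2 with $k=\lfloor(K-4)/8\rfloor$, $k_1=1$, $s_1=\min(k,\lfloor v/2\rfloor-1)$, and $t$ maximal subject to $4t+8\le P$. Withhold two zero rows from every prefix fold until the end of the stream.

To read the bit $(\xi_{1ir})_l$, append the query $(1,r,l,\mathbf 0,0)$. Then supply the withheld rows, except that in one fold of the group $(1,i,+1)$ they are replaced by the core vectors $\pm\sqrt\Lambda\,\mathbf f_1$ with response zero. The training partition of this fold is unchanged. By Lemma 5, its error is at least $\Lambda/10$ if the bit is $0$, and is $O^*(1)$ if the bit is $1$.

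Every other fold has a copy of all its nonzero rows in its training partition, and zero rows have zero error. Its error is therefore at most its training error, which is at most $\|\mathbf y\|^2=O^*(1)$. Either guarantee thus reveals the bit. Medians of $O(\log(NK))$ copies reveal all $ks_1t$ bits, and Lemma 3 applies. □

**Proposition 9.** *For any row order and any learner, two passes and $O((\varepsilon^{-2}+\log D)sD^2)$ expected entries give an $\varepsilon$-accurate estimate with probability at least $2/3$.*

*Proof.* Let $m=\max(12\varepsilon^{-2},2\ln(12D))$. In the first pass, run Algorithm 1 with every row as its own fold. Select the original folds that contain a surviving row. They are selected independently, with probabilities
$$\pi_p'=1-\prod_{n\in V_p}\big(1-\min(1,mh_n)\big)\ge1-e^{-m\tau_p},$$
and their expected number is at most $mD$. In the second pass, compute their records, $\tau_p$, and $\pi_p'$. Sum their errors with weight $1$ if $\tau_p>1/2$, and with weight $1/\pi_p'$ otherwise.

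At most $2D$ folds have $\tau_p>1/2$, so one of them is missed with probability at most $2De^{-m/2}\le1/6$. The sum over the other folds is unbiased. Since $(1-\pi_p')/\pi_p'\le1/(m\tau_p)$, inequality (2) bounds its variance by $2SE/m$. By Chebyshev's inequality, with probability at least $2/3$ overall, $|\hat E-E|\le\sqrt{12SE/m}\le\varepsilon\sqrt{SE}$. This implies $\varepsilon$-accuracy. □

## 7 | Combined Bounds

Let a tilde hide factors polynomial in $\log(NK)$.

**Theorem 1.** *Consider one response, $P\ge12$ folds of $v$ rows, $K\ge20\log_2P$ features, and integer entries as in Section 5.2. Let $\varepsilon\le1/4000$ and $J=\min(P,K/\varepsilon^2)$. The worst-case cost of $\varepsilon$-accurate cross-validation, with success probability $2/3$, is given by Table 1. The upper bounds hold for every learner. The space lower bounds hold for two-component PLS without preprocessing, with centering, and with centering and scaling.*

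**TABLE 1** | The cost of $\varepsilon$-accurate cross-validation.

| Resource | Cost |
|---|---|
| Fits of a black-box learner | $\Theta(J)$ |
| Bits, one pass, contiguous folds | $\tilde\Theta(K\min(v,K)\,J)$ |
| Bits, one pass, interleaved folds, $v\ge4$ | $\tilde\Theta(K\min(v,K)\,P)$ |
| Bits, two passes, any order | $\tilde O(K\min(v,K)\,J)$ |

*Proof.* The lower bounds are Propositions 5, 6, and 8. Storing every record gives the exact answer, in any row order, with $P$ fits and $O(K\min(v,K)P)$ entries. When $J<P$, use Propositions 1, 2, and 9. Abort if the number of records exceeds its bound by a large constant factor, and enlarge $m$ by a constant factor to absorb this failure probability. The data carried between rows are integers of $O(\log(NK))$ bits, and the $U_p$ can be read from the random tape. In Proposition 9 we have $\pi_p'\ge1/N$, because $h_n\ge1/N$, so $O(\log N)$ bits of precision suffice for the weights. □

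An exact algorithm is $\varepsilon$-accurate for every $\varepsilon$, so in one pass it needs $\tilde\Omega(\min(NK,PK^2))$ bits. Up to logarithmic factors, the better of storing the data [1] and storing a product for each fold [2] is therefore optimal for exact cross-validation.

## 8 | Conclusion

Cross-validation has a one-pass summary whose number of entries depends on neither $N$ nor $P$. It consists of the matrix products and $O(K/\varepsilon^2)$ folds sampled by leverage. Any linear model fitted from the products can be cross-validated from it afterward, with centering and scaling taken from the training partition alone. The number of fits is optimal up to a constant, and the space is optimal up to logarithmic factors. For leave-one-out cross-validation, the optimal dependence on accuracy is $\varepsilon^{-2}$ for PLS and $\varepsilon^{-2/3}$ for the class of convex penalties.

These are worst-case results in exact arithmetic, and we have not benchmarked the algorithms. They guarantee savings only when $P$ exceeds $mD$, so their use is for tall data with many folds. The PLS lower bound uses data with a large, though polynomial, dynamic range, and the convex lower bound uses a penalty with exponentially many terms. The optimal space for a single fixed convex model, such as OLS, remains open.
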